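# Sharp Complexity Exponents for the Shrinking Projection Method on Linear Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

We study the shrinking projection method of Wu and Cheng (2014) when the split feasibility problem is a linear equation. For a fixed normalized step size and condition number $\kappa$, some iterate has relative error at most $\varepsilon$ within $O(\kappa^4/\varepsilon)$ steps. For every $\vartheta<1$, every sufficiently large $\kappa$, and every $\varepsilon\le 1/16$, we construct a diagonal system, depending on these parameters, that needs at least $(\kappa^4/\varepsilon)^{\vartheta}$ steps. As a consequence, the worst-case error under a source condition of order $\mu\in(0,1]$ is $n^{-\mu/2+o(1)}$.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed, and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

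$$\Phi=\{x\in C: Ax\in Q\}. \tag{1}$$

Its standard solver is Byrne's CQ algorithm [2],

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big), \tag{2}$$

which in general converges only weakly.

Takahashi et al. [3] obtained strong convergence for fixed-point iterations by storing one half-space, or cut, at each step and projecting an anchor onto the intersection of all cuts. Wu and Cheng [4] applied this idea to split common fixed-point problems. For the SFP, their method starts from $C_1=H_1$ and $h_1=u$ and reads

$$\begin{aligned}
w_n&=h_n-\gamma A^*(I-P_Q)Ah_n,\\
y_n&=\alpha_nw_n+(1-\alpha_n)P_Cw_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|h_n-z\|\},\\
h_{n+1}&=P_{C_{n+1}}u .
\end{aligned}\tag{3}$$

They proved that $h_n\to P_\Phi u$ if $\Phi\neq\emptyset$, $0<\gamma\|A\|^2<1$, and $\alpha_n\in(0,1)$ stays away from $0$ and $1$. They gave no rate.

Any rate for (3) has to cover the simplest minimum-norm problem,

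$$C=H_1,\qquad Q=\{f\},\qquad f\in A(H_1),\qquad u=0,\qquad 0<\gamma\|A\|^2<1. \tag{4}$$

Here $\alpha_n$ plays no role, and the limit $p$ is the minimum-norm solution of $Ax=f$. Algorithm (2) becomes the Landweber iteration. For fixed $\gamma\|A\|^2$ and condition number $\kappa$, it reaches relative error $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ steps. Under a source condition of order $\mu$, its error is $O(n^{-\mu})$ (see [5]).

The closest earlier work that we know is that of Pang [7] on Haugazeau's method [6], which keeps only two half-spaces. Under a linear error bound, Pang proved the rate $O(1/n)$ for the objective value and $O(n^{-1/2})$ for the iterates. He also gave lower bounds for that method and for a more general model with many constraints. For methods that keep every cut, the classical warning is the example of slow convergence of Kelley's method [8, Section 3.3.2], which uses a nonsmooth function. These examples do not apply to (3)–(4), where no cut is forgotten and all cuts come from one self-adjoint linear operator. One might therefore hope for a geometric rate that depends only on $\kappa$ and $\gamma\|A\|^2$.

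In this paper we show that there is no such rate. The elementary bound $O(\kappa^4/\varepsilon)$ is attained by diagonal matrices, up to an arbitrarily small loss in the exponent. If the step size is a sufficiently small constant, nearly $1/\varepsilon$ steps can be needed even when $\kappa$ is close to $1$. We also obtain the sharp exponents for the last iterate and for source conditions of order at most $1$.

## 2. Preliminaries

From now on, $\{h_n\}$ is generated by (3) under (4). We use the following notation:

(1) $\phi_j$ is a coordinate vector, and $x^j=\langle x,\phi_j\rangle$;

(2) $B=\gamma AA^*$ and $\Delta(a)=\frac12\langle Ba,a\rangle$;

(3) $g(a,x)=\langle a,x-a\rangle+\Delta(a)$.

We need Brouwer's fixed-point theorem and Euler's identity [9, Corollary 2.2]: for $0<q<1$ and $|z|<1$,

$$\sum_{i\ge0}\frac{(-z)^iq^{i(i-1)/2}}{(1-q)\cdots(1-q^i)}=\prod_{i\ge0}(1-zq^i). \tag{5}$$

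The first lemma recognizes the residuals of the method. The second collects standard estimates (compare [4, 7]).

**Lemma 1.** *Let $A$ be a positive diagonal matrix and let $s_1=f$. Suppose that for $2\le n\le N$ there are sets $I_n\subset\{1,\dots,n-1\}$ and numbers $\lambda_{n,i}\ge0$ such that*

$$s_n=f-B\sum_{i\in I_n}\lambda_{n,i}s_i, \tag{6}$$

*and that $g(s_i,s_n)\le0$ for $i<n$, with equality for $i\in I_n$. Then $s_n=f-Ah_n$ for $n\le N$.*

*Proof.* Assume the assertion for $i<n$. Expanding the squares in (3) gives $C_n=\{z:g(s_i,f-Az)\le0,\ i<n\}$. Hence $h=A^{-1}(f-s_n)=\gamma A\sum\lambda_{n,i}s_i$ belongs to $C_n$. For $z\in C_n$,

$$\langle h,z-h\rangle=-\gamma\sum_{i\in I_n}\lambda_{n,i}\,g(s_i,f-Az)\ge0 .$$

Thus $h=P_{C_n}0$. □

**Lemma 2.** *The numbers $G_n=\|p\|^2-\|h_n\|^2$ satisfy*

$$\|h_n-p\|^2\le G_n\le2\langle p,p-h_n\rangle,\qquad G_n-G_{n+1}\ge\tfrac14\|\gamma A^*A(h_n-p)\|^2 .$$

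*Proof.* For $z\in C_n$ we have $\|z-h_n\|^2\le\|z\|^2-\|h_n\|^2$. Take $z=p$ and $z=h_{n+1}$, and note that $\|y_n-h_n\|\le2\|h_{n+1}-h_n\|$. Finally, $G_n=2\langle p,p-h_n\rangle-\|p-h_n\|^2$. □

## 3. Lower Bounds for the Shrinking Projection Method

We can now state the main result.

**Theorem 3.** *Let $\vartheta\in(0,1)$ and $\eta\in(0,1]$. For every sufficiently small $t>0$ there is $L_0$ with the following property. Suppose that $\gamma>0$ and*

(1) *$0<\sigma\le t/(1+\eta)$ and $0<\varepsilon\le1/16$,*

(2) *$L:=1/(\sigma\varepsilon)\ge L_0$.*

*Then there are a positive diagonal matrix $A$ of order at most $L^2+1$ and a vector $f\ne0$ such that $\gamma A^2$ has one eigenvalue equal to $\sigma$, all its other eigenvalues lie in $[t,(1+\eta)t]$, and*

$$\|h_n-p\|>\varepsilon\|p\|\qquad\text{for all } n\le(\sigma^{-2}\varepsilon^{-1})^{\vartheta}.$$

The idea is as follows. Suppose that the residual moves along a line. A small component in a new eigendirection tilts one cut and sends the next residual far out in that direction. It then returns along a new line in $m$ steps. One step has thus been replaced by about $m$ steps, whose multipliers are about $m$ times smaller. We repeat this replacement inside the new steps for as long as the multipliers, initially of order $L$, remain large.

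Each eigendirection must be almost invisible before and after its turn, although the iteration is strongly unstable in that direction. We arrange this by choosing $f$ through a fixed-point argument. The nesting is in the spirit of Klee and Minty [10], and solving unstable recursions backwards is the usual device of shadowing theory [11].

*Proof.* **Step 1: parameters, times, and eigenvalues.** Fix $\delta\in(0,1/10)$ with $1-4\delta\ge\vartheta$. We take, in this order, a large integer $r$ with $\delta(r-1)\ge30$, a large integer $m$, a small $t$, and a large $L$. Each requirement may depend on $\delta$, $\eta$, and the earlier choices. Put

$$K=L^\delta,\qquad D=\Big\lfloor\frac{(1-2\delta)\log L}{\log m}\Big\rfloor,\qquad q=1-\frac\sigma2 .$$

The letter $M$ and the symbols $O,\lesssim,\asymp$ refer to *absolute* constants. The symbol $o(1)$ refers to $L\to\infty$ and is uniform once $\delta,\eta,r,m,t$ are fixed. Since $m$ is large, $M^D\le K^{1/10}$ for each of the finitely many constants $M$ below. We write $x\approx x'$ if $\|x-x'\|\le M^Dm^MK^{-1/2}$. Such an error is at most $K^{-1/3}$.

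The coordinates are the nodes $0,1,\dots,J$ of a tree of depth $D$ with root $0$. Let $\ell_j$ be the depth of $j$ and $j^-$ its parent. Write $v\preceq j$ if $v$ is $j$ or an ancestor of $j$. Set $m_0=\lfloor1/(4\sigma)\rfloor$ and $m_j=m$ for $j\neq0$. A node with $\ell_j<D$ has $\lfloor m_j/(4r)\rfloor$ children. We may assume $m^\delta\ge8r$, so counting nodes gives

$$\sigma^{-1}L^{1-4\delta}\le J\le L^2. \tag{7}$$

Each node $j$ *owns* times $n_1<\dots<n_{m_j}$, whose dependence on $j$ we suppress. For $j\ne0$, its *birth* is $b_j=n_1-1$ and its *death* is $d_j=n_m+1$. The times are assigned recursively.

* If $\ell_j<D$ and $k\le m_j/2$ is a positive multiple of $2r$, one child $c$ is inserted, with $b_c=n_k$ and $n_{k+1}=d_c$. Otherwise $n_{k+1}=n_k+1$.
* For the root, $n_1=N_0$ is the least integer with $q^{N_0-1}\le8\varepsilon$. The root also owns $1,\dots,N_0-1$, which we index by $k\le0$.

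Let $N$ be the last time of the root, and put $b_0=0$ and $d_0=N$. Every time in $[1,N]$ has exactly one owner. Moreover, $N\ge J$ and $N_0\gtrsim\log L$, and distinct births are at least $2r$ apart.

Let $P_j$ be the projection onto $V_j=\operatorname{span}\{\phi_v:v\preceq j\}$, and put $R_j=\{b_v:0\ne v\preceq j\}$. The intended active sets are as follows.

* If $n-1$ is owned by $j$ and is not a birth, we call $n$ an *ordinary step*. We put $j(n)=j$ and $I_n=R_j\cup\{n-1\}$.
* If $n-1=b_c$, we call $n$ a *jump*. We put $j(n)=c$ and $I_n=I_{n-1}\cup\{n-1\}=R_c\cup\{n-2\}$.

Thus $v\preceq j(n)$ exactly when $b_v<n\le d_v$, and in that case $R_v\subset I_n$.

Define $B=\operatorname{diag}(t_j)$ and $A=(B/\gamma)^{1/2}$ by

$$t_0=\sigma,\qquad t_j=t\Big(1+\frac\eta D\Big(\ell_j-1+\frac j{2J}\Big)\Big)\quad(j\neq0). \tag{8}$$

Let $v,c$ be distinct nonroot nodes. Then $|t_v/t_c-1|\le1$. This quantity is at least $\eta/(4DJ)$ if their depths agree, and at least $\eta|\ell_v-\ell_c|/(4D)$ otherwise. Hence, for $M\ge2$ and any chain of nonroot nodes $c$ that avoids $v$,

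$$\prod_c\frac M{|t_v/t_c-1|}\le\frac{J\,(4MD/\eta)^D}{(\ell_v-1)!\,(D-\ell_v)!}\le J\Big(\frac{48M}\eta\Big)^D\le Jm^D\le L^3. \tag{9}$$

**Step 2: a model orbit.** Our unknowns range over the box

$$\zeta_j\in[\tfrac12,2]\ \ (j\ne0),\qquad |E_{n,i}|\le K^{-1/2}\ \ (i\in I_n),\qquad |F_n^v|\le L^{-5}\ \ (0\ne v\preceq j(n)). \tag{10}$$

The other coordinates of the vector $F_n$ are zero. Until Step 6 we work at an arbitrary point of this box.

Let $S(x)=(x+\sqrt{x^2+4})/2$ be the positive inverse of $x\mapsto x-1/x$. Its iterates satisfy $k\le S^k(\zeta_j)^2\le2k+4$. Put

$$\omega_0=1,\qquad Z_0=\sqrt{2/\sigma},\qquad f^0=q^{1-N_0}Z_0,\qquad a_1=f^0\phi_0,\qquad e_0=\phi_0 .$$

Then $Z_0/(8\varepsilon)\le f^0\le Z_0/(4\varepsilon)$.

Suppose that $j$ owns $n>1$. Let $i^*$ be the preceding time owned by $j$, or $i^*=b_j-1$ if $n=b_j+1$. Let $x\in V_j$ solve

$$g(a_i,x)=E_{n,i}\qquad(i\in R_j\cup\{i^*\}). \tag{11}$$

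Set $a_n=x$ if $n$ is not a birth, and $a_n=x-\tau_c\phi_c$ if $n=b_c$. Here, writing $z_j(n)=\langle a_n,e_j\rangle$, we define for each child $c$ of $j$

$$\begin{gathered}
\omega_c=\Delta(a_{b_c-1})^{1/2},\qquad Z_c=\sqrt m\,\omega_c,\qquad \tau_c=\omega_c/S^{m-1}(\zeta_c),\\
U_c=z_j(b_c),\qquad \rho_c=(U_c^2+\tau_c^2)^{1/2},\qquad e_c=(\tau_ce_j+U_c\phi_c)/\rho_c .
\end{gathered}$$

The vectors $a_i$, $i\in R_j$, form a basis of the orthogonal complement of the unit vector $e_j$ in $V_j$. The positivity of the numbers $z_j(n_k)$, proved below, therefore makes each system (11) uniquely solvable. By construction,

$$g(a_i,a_n)=E_{n,i}\quad(i\in I_n),\qquad\text{except possibly for }(n,i)=(d_j,d_j-1),\ j\ne0. \tag{12}$$

*The root.* For $j=0$, equation (11) gives

$$z_j(n_k)\big(z_j(n_k)-z_j(n_{k+1})\big)\approx\Delta(a_{n_k})-\begin{cases}\tau_c^2&\text{if }n_k=b_c,\\0&\text{otherwise.}\end{cases} \tag{13}$$

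Hence $z_0(n_{k+1})=qz_0(n_k)+\theta_k/z_0(n_k)$, where $\theta_k=o(1)$ before time $N_0$ and $\theta_k=O(1/m)$ afterwards. Since $\sum_{n\le N_0}(q^{n-N_0}Z_0)^{-2}\le1$ and $q^{m_0}\ge7/8$, induction yields

$$z_0(n)=(1+o(1))q^{n-N_0}Z_0\quad(n\le N_0),\qquad \tfrac45Z_0\le z_0(n_k)\le\tfrac{11}{10}Z_0\quad(k\ge1). \tag{14}$$

*The other nodes.* We prove the following three statements for $j\ne0$, by induction down the tree. First, for $n,n'\in(b_j,d_j]$, as soon as $a_n$ and $a_{n'}$ have been constructed,

$$P_j(a_n-a_{n'})=(z_j(n)-z_j(n'))e_j+\xi_j,\qquad U_j\|\xi_j\|\le M^{\ell_j}K^{-1/2}. \tag{15}$$

Second,

$$a_{b_j+1}\approx a_{b_j}+\frac{\Delta(a_{b_j})}{\tau_j}\phi_j,\qquad \Delta(a_{b_j})=\omega_j^2\big(1+O(\sqrt t)\big). \tag{16}$$

Third, (13) holds, $z_j(n_k)>0$, and

$$\Big|\frac{z_j(n_k)^2}{\omega_j^2}-S^{m-k}(\zeta_j)^2\Big|\le\frac1{100},\qquad \Delta(a_{n_k})=\omega_j^2\big(1+O(\sqrt{mt})\big). \tag{17}$$

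We first note their consequences. By (14) or (17), every child $c$ of $j$ has $\omega_c^2/\omega_j^2\in[\frac12,2]$, $U_c\asymp Z_j$, and $\tau_c\asymp Z_c/m$. If $i\in(b_j,d_j]$ and $|z_j(i)|\lesssim Z_j$, then (15) and (16) give $\|P_ja_i-a_{b_j}\|\lesssim Z_j$. Also $|\langle a_{b_j},\xi_j\rangle|\le2K^{-1/2}$ by (12). Hence

$$|\langle a_i,\xi_j\rangle|\le2K^{-1/2}+MZ_j\|\xi_j\|,\qquad \langle a_i,P_j(a_n-a_{n'})\rangle\approx z_j(i)\big(z_j(n)-z_j(n')\big). \tag{18}$$

For the root, $\xi_0=0$ and (18) holds for all $i$.

Now let $c$ be a child of $j$ and put $b=b_c$. For $n,n'\in(b_c,d_c]$, write $P_c(a_n-a_{n'})=\alpha e_j+\beta\phi_c+\xi_j$. By (12) for $i=b$ and by (18),

$$|U_c\alpha-\tau_c\beta|\le4K^{-1/2}+MZ_j\|\xi_j\|.$$

The part of $\alpha e_j+\beta\phi_c$ orthogonal to $e_c$ has length $|U_c\alpha-\tau_c\beta|/\rho_c$. Since $U_c\asymp Z_j\lesssim U_j$ when $j\ne0$, this proves (15) for $c$.

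Next let $\xi=P_j(a_{b+1}-a_b)$. Then $|\langle a_i,\xi\rangle|\le2K^{-1/2}$ for all $i\in I_b$. Apply (18) with $i=b-1$, then (15), and then (18) with $i=b$. This gives the first three relations in

$$U_c\langle\xi,e_j\rangle\approx0,\qquad \xi\approx0,\qquad\langle a_b,\xi\rangle\approx0,\qquad Z_0\xi^0\approx0. \tag{19}$$

The fourth follows by taking the smallest $i\in I_b$, for which $a_i=z_0(i)\phi_0+O(1)$.

The equation $g(a_b,a_{b+1})\approx0$ now gives the first part of (16) for $c$. The second holds because $\Delta^{1/2}$ is $\sqrt t$-Lipschitz and $\|a_b-a_{b-1}\|\lesssim\omega_c$.

Put $\chi_k=z_c(n_k)/\omega_c$, where the $n_k$ are now the times of $c$. Since $z_c(b)=0$ and $U_c/\rho_c=1-O(m^{-2})$, we have

$$\chi_1^2=S^{m-1}(\zeta_c)^2+O(m^{-1}+m\sqrt t)+o(1).$$

As long as the first part of (17) holds, $\|a_{n_k}-a_{b-1}\|\lesssim Z_c$, which gives the second part. Equations (11) and (18) then give (13). Thus $\chi_{k+1}=\chi_k-(1+\theta_k)/\chi_k$, where $\theta_k=O(\sqrt{mt})+o(1)$, with an additional $O(1/m)$ at each of at most $m/(4r)$ births.

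The function $x\mapsto x-2+1/x$ is $1$-Lipschitz on $[1,\infty)$, and $S^{m-k}(\zeta_c)>5/4$ for $k<m$. So $\chi_{k+1}>0$, and the error in $\chi_k^2$ grows by at most $5|\theta_k|$ in this step. The total error is $O(r^{-1}+m^{-1}+m^{3/2}\sqrt t)+o(1)$, which is less than $1/100$. This completes the induction.

*Monotonicity.* By (13), $z_j$ decreases along the times owned by $j$. For $j\ne0$, we also have $0<z_j(d_j)=\tau_jz_{j^-}(d_j)/\rho_j\le\tau_j$. For a child $c$ of $j$ and $n\in(b_c,d_c]$, relations (15) and (19) give

$$U_c\big(U_c-z_j(n)\big)\approx\frac{U_c\tau_c}{\rho_c}\big(z_c(b_c+1)-z_c(n)\big). \tag{20}$$

We claim that $z_c(d_c)\le z_c(n)\le z_c(b_c+2)$ for $b_c+2\le n\le d_c$. This is clear for a leaf. If it holds for $c$, then (20) shows that on $[b_c,d_c]$ the value $z_j(n)$ lies between $z_j(d_c)$ and $z_j(b_c)$, up to an error $K^{-1/3}/U_c$. This error is negligible compared with the neighboring decrements in (13), which have order $\omega_j^2/U_c$. The claim follows by induction up the tree.

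In particular, $z_j(n)\asymp Z_j$ on $[b_c,d_c]$, and (18) holds for all $i\in(b_j,d_j]$. Also $|a_n^c|\lesssim Z_c$ for $c\ne0$, and $a_n^0\ge\frac34Z_0$ for all $n$. For $n\ge b_c+2$, the right side of (20) is $\gtrsim\tau_c\omega_c^2/Z_c\asymp\omega_j^2/m$.

Now let $n_{k-1},n_k$ be times of $j$, and let $n_{k-1}\le i<n_k<n\le d_j$. Exclude the case in which $n_k$ is a birth and $n=n_k+1$. We have shown that $z_j(i)(z_j(n_k)-z_j(n))\gtrsim\omega_j^2/m$. Outside $V_j$, the supports of $a_i$ and $a_n-a_{n_k}$ are disjoint. So (18) gives

$$g(a_i,a_n)\le g(a_i,a_{n_k})-K^{-1/4}. \tag{21}$$

Finally, (17), (18), and $0<z_j(d_j)\le\tau_j$ give

$$\big|\omega_j^{-2}g(a_{d_j-1},a_{d_j})-(1-\zeta_j^2)\big|\le\tfrac1{10}\qquad(j\ne0). \tag{22}$$

**Step 3: multipliers.** Put $\Lambda_j=f^0\langle e_j,\phi_0\rangle/(\sigma Z_j)$. Then

$$L/8\le\Lambda_0\le L/4,\qquad \Lambda_c\asymp\Lambda_{c^-}/m,\qquad \Lambda_j\ge \tfrac18L(Mm)^{-D}\ge K^{3/2}.$$

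At an ordinary step, with $j=j(n)$, define $\lambda_{n,i}$ by

$$P_ja_n=f^0\phi_0-B\sum_{i\in I_n}\lambda_{n,i}a_i+F_n. \tag{23}$$

For $k<N_0$, summing the decrements in (13) and using (14) gives

$$\lambda_{k+1,k}=(1+o(1))\frac{1-q^k}{\sigma q^{k-1}}\ge\frac k3. \tag{24}$$

For $n>N_0$, let $0=j_0,\dots,j_\ell=j$ be the path to $j$, and let $i_0<\dots<i_\ell$ be the elements of $I_n$. Applying $B^{-1}$ to (23) and pairing with $e_{j_k}$ gives the triangular system

$$\sum_{l\ge k}\lambda_{n,i_l}z_{j_k}(i_l)=\frac{f^0-a_n^0}\sigma\langle e_{j_k},\phi_0\rangle+O\Big(\frac{M^D\sqrt m}t\Big)\asymp\Lambda_{j_k}Z_{j_k}.$$

For $k<\ell$, all coefficients in row $k$ have order $Z_{j_k}$. In the last row, $Z_j/\sqrt m\lesssim z_j(n-1)\lesssim Z_j$. Back substitution yields

$$\Lambda_j\lesssim\lambda_{n,n-1}\lesssim\sqrt m\,\Lambda_j,\qquad \lambda_{n,b_v}\asymp\Lambda_{v^-}\quad(0\ne v\preceq j). \tag{25}$$

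Indeed, the terms with $l>k$ are positive by induction and contribute only a fraction $O(m^{-1/2})$ of row $k$, so the constants do not accumulate. In particular, $t\lambda_{n,n-1}\ge K$.

At a jump $b+1$, with $b=b_c$ and $j=c^-$, put $\lambda_{b+1,b}=\lambda'_b$ and $\lambda_{b+1,i}=\lambda_{b,i}+\lambda'_i$ for $i\in I_b$, where

$$a_{b+1}-a_b=-B\sum_{i\in I_{b+1}}\lambda_i'a_i-\frac{\lambda'_{b-1}}{\lambda_{b,b-1}}\tau_c\phi_c+F_{b+1}. \tag{26}$$

Keep the notation $j_k,i_l$ of the ordinary step $b$. We have $\langle e_{j_k},\phi_0\rangle/(\sigma Z_{j_k})\le\Lambda_0/f^0=Z_0/2$. So the same pairing and (19) give

$$\sum_{l\ge k}\lambda'_{i_l}z_{j_k}(i_l)+\lambda_b'z_{j_k}(b)=o(1)Z_{j_k}.$$

All coefficients have order $Z_{j_k}$, and hence $|\lambda'_{i_k}|\le M^{\ell-k+1}(|\lambda'_b|+1)$. By (16), coordinate $c$ of (26) prescribes a value of order $m$ for $t_c\lambda_b'-\lambda'_{b-1}/\lambda_{b,b-1}$. Together with row $k=\ell$, this is a nonsingular system for $\lambda_b'$ and $\lambda'_{b-1}$. Therefore (26) has a unique solution, and

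$$\lambda'_b\asymp\frac mt,\qquad |\lambda'_i|\lesssim\frac m{t\Lambda_j}\lambda_{b,i}\quad(i\in I_b). \tag{27}$$

Thus all the multipliers $\lambda_{n,i}$ are positive, and $\sum_i\lambda_{n,i}\le L^2$.

**Step 4: a backward estimate.** Fix $v\ne0$, and let $(n',n'')$ be $(N_0,b_v)$ or $(d_v,N)$. Consider the scalar recursion

$$x_n=\beta-t_v\sum_{i\in I_n}\lambda_{n,i}x_i \tag{28}$$

for $n'<n\le n''$. In the first case it involves no index below $n'$, and we put $Y=|\beta|$. In the second case the indices below $n'$ belong to $R_{v^-}$, and we put $Y=|\beta|+\max_{i\in R_{v^-}}|x_i|$, with $\max\emptyset=0$. We claim that every solution satisfies

$$|x_n|\le(K^{n-n''}+L^{-25})|x_{n''}|+L^4Y\qquad(n'\le n\le n''). \tag{29}$$

Let $\bar x=\max_{n'\le n\le n''}|x_n|$. Consider only the nodes $j$ with $b_j<n''$ and $d_j>n'$; the node $v$ is not among them. Define $W_0=|\beta|/t$ and $W_c=W_{c^-}+\Lambda_{c^-}|x_{b_c}|$. By (25), at an ordinary step with $j=j(n)$,

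$$x_n=-t_v\lambda_{n,n-1}x_{n-1}+O(tW_j). \tag{30}$$

If $b_c<n'$, then $W_c\le LY$. Otherwise $b=b_c$ satisfies $n'<b$ and $b+r\le n''$. Put $j=c^-$ and $\nu=t_v/t_c-1$, so that $|\nu|\ge L^{-3}$ by (9). We compare $x$ with coordinate $c$ of the model orbit by setting

$$X_k=a^c_{b+k}/a^c_b=O(m),\qquad T_k=x_{b+k}-X_kx_b .$$

Subtract (28) at $b$ from (28) at $b+1$, eliminate $x_{b-1}$ by (30), and use (27). This gives

$$x_{b+1}=\Big(1-t_v\lambda'_b+\frac{\lambda'_{b-1}}{\lambda_{b,b-1}}\Big)x_b+O(mW_j/\Lambda_j).$$

By (26) and $\tau_c\ge1/L$, the number $X_1$ equals the same bracket with $t_c$ in place of $t_v$, up to $O(L^{-4})$. For $2\le k\le r$, compare (28) with coordinate $c$ of (23). We obtain

$$\begin{aligned}
T_1&=-\big(\nu t_c\lambda'_b+O(L^{-4})\big)x_b+O(mW_j/\Lambda_j),\\
T_k&=-t_v\lambda_{b+k,b+k-1}T_{k-1}+\big(\nu X_k+O(L^{-4})\big)x_b+O(tW_j).
\end{aligned}$$

Solve the second relation backwards from $|T_r|\lesssim m\bar x$. By (25) and $\Lambda_c\asymp\Lambda_j/m$,

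$$|T_1|\lesssim m\big(K^{1-r}\bar x+|\nu x_b|/K+W_j/\Lambda_j\big).$$

Since $t_c\lambda'_b\asymp m$, the first relation now gives $|\nu x_b|\lesssim W_j/\Lambda_j+K^{1-r}\bar x$. Hence

$$W_c+2LK^{1-r}\bar x\le\frac M{|\nu|}\big(W_j+2LK^{1-r}\bar x\big).$$

By (9) and $K^{1-r}\le L^{-30}$, every $W_j$ is at most $W=L^4Y+2L^{-26}\bar x$.

Let $n'\le n<n''$. If $n$ is a birth, then $|x_n|\le W/K$ by the definition of $W_c$. Otherwise (30) gives $|x_n|\le(|x_{n+1}|+W)/K$. Therefore $|x_n|\le K^{n-n''}|x_{n''}|+W/2$. This implies $\bar x\le2|x_{n''}|+L^4Y$, and (29) follows.

**Step 5: coordinates before birth and after death.** Fix $v\neq0$ and run (28) forwards from $x_1=\beta=1$. With $\Pi_k=\prod_{l=1}^k(-t_v\lambda_{l+1,l})$, we have

$$x_{k+1}=\Pi_k\sum_{i=0}^k\Pi_i^{-1}\qquad(k<N_0).$$

By (24), $|\Pi_i|^{-1}\le(3/t)^i/i!$. So (5), (24), and dominated convergence give

$$\sum_{i<N_0}\Pi_i^{-1}=\prod_{i\ge0}\Big(1-\frac{\sigma q^i}{t_v}\Big)+o(1)\ge\tfrac12\exp\Big(-\frac4{\eta t}\Big).$$

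Here we used $\sigma/t_v\le1/(1+\eta)$ and $\sum_i\sigma q^i=2$. Since $|\Pi_k|\ge(t/3)^kk!$ and $N_0\gtrsim\log L$, we get $|x_{N_0}|\ge L^{10}$ for large $L$. Also $|x_n|\le L|x_{N_0}|$ for $n\le N_0$, because $|\Pi_k/\Pi_{N_0-1}|\le\prod_{l\ge1}\max\{1,3/(lt)\}$.

Estimate (29) at $n=N_0$ now forces $|x_{b_v}|\ge L^{30}$. Rescale this solution so that $x_{b_v}=-\tau_v$, and call the resulting values $s_n^v$ for $n\le b_v$. Put $f^v=s_1^v$. By (29) and the preceding bounds,

$$|f^v|\le L^{-29},\qquad |s_n^v|\le\tau_vK^{n-b_v}+L^{-23}\quad(n\le b_v). \tag{31}$$

In particular, $|s_i^v|\le2L^{-23}$ for $i\in R_{v^-}$.

For $b_v\le n<d_v$, put $s_n^v=a_n^v$. Define $s^v_{d_v},\dots,s_N^v$ by requiring $s_N^v=0$ and (28), with $\beta=f^v$, for $d_v<n\le N$. This square linear system is nonsingular by (29), and

$$|s_n^v|\le L^{-18}\qquad(n\ge d_v). \tag{32}$$

Finally, put $s_n^0=a_n^0$. Then $s_1=f$. Since the births are distinct and $J\le L^2$, we have $\|s_n-a_n\|\lesssim2^D/K$. These differences have no root component, and the nonroot part of each $a_n$ has norm at most $M^D\sqrt m$. Hence

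$$|g(a_i,a_n)-g(s_i,s_n)|\le M^D\sqrt m/K\le\tfrac12K^{-1/2}\qquad(i<n). \tag{33}$$

**Step 6: the fixed point.** Let $\Omega_n=s_n-f+B\sum_i\lambda_{n,i}s_i$ be the defect in (6). By construction, $\Omega_n^v=0$ unless $0\ne v\preceq j(n)$. Define new values of the unknowns by

$$\begin{aligned}
\hat\zeta_j&=P_{[1/2,\,2]}\big(\zeta_j+g(a_{d_j-1},a_{d_j})-E_{d_j,d_j-1}\big),\\
\hat E_{n,i}&=g(a_i,a_n)-g(s_i,s_n),\\
\hat F_n&=\begin{cases}F_n-\Omega_n&\text{at an ordinary step},\\F_n-\Omega_n+\Omega_{n-1}&\text{at a jump}.\end{cases}
\end{aligned}$$

We check that they lie in the box (10). For $\hat E$, this is (33). At an ordinary step, (23) gives, for $0\ne v\preceq j(n)$,

$$\hat F^v_n=f^v-(s_n^v-a_n^v)-t_v\sum_{i\in R_{v^-}}\lambda_{n,i}s_i^v .$$

The middle term vanishes unless $n=d_v$. At a jump $b+1$ with $b=b_c$, (26) gives $\hat F_{b+1}^v=-t_v\sum_{i\in R_{v^-}}\lambda_i's_i^v$ for $v\ne c$. For $v=c$ there is the additional term

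$$\frac{\lambda'_{b-1}}{\lambda_{b,b-1}}\big(\tau_c-t_c\lambda_{b,b-1}s^c_{b-1}\big)=\frac{\lambda'_{b-1}}{\lambda_{b,b-1}}\Big(t_c\sum_{i\in R_{c^-}}\lambda_{b,i}s_i^c-f^c\Big).$$

In every case, (27), (31), and (32) show that $|\hat F_n^v|\le L^{-5}$.

All linear systems above are nonsingular throughout the box, so this self-map is continuous. By Brouwer's theorem it has a fixed point, at which we now verify the hypotheses of Lemma 1.

First, all $\Omega_n$ vanish, so (6) holds. Next, as in the Poincaré–Miranda theorem, the signs in (22) exclude $\zeta_j=\frac12$ and $\zeta_j=2$. So the equalities missing from (12) hold too. Since $E=\hat E$, we get $g(s_i,s_n)=0$ for all $i\in I_n$.

It remains to check the inactive cuts. Let $j$ own $i$. If $i=n_{k-1}$ is not the last time of $j$, then $i\in I_n$ for $i<n\le n_k$, and also for $n=n_k+1$ when $n_k$ is a birth. For all other $n\in(i,d_j]$, (21) gives

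$$g(a_i,a_n)\le K^{-1/2}-K^{-1/4}. \tag{34}$$

If $j\ne0$, then $g(a_i,a_{d_j})\le K^{-1/2}$ whether or not $i$ is the last time of $j$. Apply (21) to the parent, with $n_k=d_j$, and continue up the tree. A death is never a birth, so this proves (34) for every $n>d_j$. By (33), $g(s_i,s_n)<0$ whenever $i<n$ and $i\notin I_n$.

Lemma 1 now gives $s_n=A(p-h_n)$ for $n\le N$. By (31), $\|p\|\le\sqrt{2\gamma/\sigma}\,f^0$. Therefore

$$\|h_n-p\|\ge\sqrt{\gamma/\sigma}\,a_n^0\ge\tfrac34\sqrt{\gamma/\sigma}\,Z_0\ge3\varepsilon\sqrt{\gamma/\sigma}\,f^0>\varepsilon\|p\|\qquad(n\le N).$$

By (7), $N\ge(\sigma^{-2}\varepsilon^{-1})^\vartheta$. □

Theorem 3 yields the sharp exponents in terms of the condition number. The upper bounds in part (1) below follow the argument that Pang [7, Section 4] used for Haugazeau's method.

**Theorem 4.** *Fix $\gamma_0,\vartheta\in(0,1)$. Consider (3)–(4) with $A$ invertible, $f\ne0$, and $\gamma=\gamma_0/\|A\|^2$. Put $\kappa=\|A\|\|A^{-1}\|$ and $\sigma=\gamma_0/\kappa^2$. There is $\kappa_0$, depending only on $\gamma_0$ and $\vartheta$, such that the following hold.*

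(1) *For every such problem and every $k\ge1$,*

$$\min_{n\le2k}\|h_n-p\|\le\frac{8\|p\|}{\sigma^2k},\qquad \|h_{k+1}-p\|\le\frac{4\|p\|}{\sigma\sqrt k}.$$

(2) *For every $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/16$, some diagonal problem with condition number $\kappa$ has $\|h_n-p\|>\varepsilon\|p\|$ for all $n\le(\kappa^4/\varepsilon)^\vartheta$.*

(3) *For every $\kappa\ge\kappa_0$ there are infinitely many $N$ such that some diagonal problem with condition number $\kappa$, depending on $N$, has $\|h_N-p\|\ge N^{-1/(2\vartheta)}\|p\|$.*

*Proof.* (1) Lemma 2 gives

$$G_n-G_{n+1}\ge\frac{\sigma^2}4\|h_n-p\|^2\ge\frac{\sigma^2G_n^2}{16\|p\|^2}.$$

Hence $G_{k+1}\le16\|p\|^2/(\sigma^2k)$, which proves the second estimate. Summing the first inequality over $k<n\le2k$ proves the first.

(2) Use the construction of Theorem 3 with $\eta=1$ and a fixed small $t\le\gamma_0/2$. Append one coordinate in which $B$ has the entry $\gamma_0$ and all $s_n$ vanish. Lemma 1 still applies, and the condition number is $\kappa$.

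(3) Repeat the construction with $\delta$ so small that $(1+2\delta)/(1-4\delta)<1/\vartheta$. Add a coordinate $*$ with $t_*=t$ and $a_n^*=0$ for all $n$. Estimate (9) holds for $t_*$, which is the value in (8) for depth $1$ and index $0$. So Step 4 and the first part of Step 5 apply with $b_*=N-1$ and $\tau_*=L^{-1/2}/K$. They give $|f^*|\le L^{-29}$, $s^*_{N-1}=-\tau_*$, and $|s_n^*|\le2\tau_*$ for $n<N$.

Define $s_N^*$ by (28). By (25),

$$tL\tau_*\lesssim|s_N^*|\lesssim\sqrt m\,L\tau_* .$$

The new coordinate changes each $g(s_i,s_n)$, $i<n$, by $O(\sqrt m\,K^{-2})$. Thus (33) and Step 6 remain valid. Since $\|p\|\lesssim\sqrt\gamma\,L$, we obtain

$$\|h_N-p\|\ge\sqrt{\gamma/t}\,|s_N^*|\gtrsim\sqrt t\,L^{-1/2-\delta}\|p\|,\qquad N\ge L^{1-4\delta}.$$

Append the entry $\gamma_0$ as in (2), and let $\varepsilon\to0$. □

We finally allow $A$ to have nonclosed range.

**Theorem 5.** *Let $0<\mu\le1$. Let $\mathcal E_n(\mu)$ be the supremum of $\|h_n-p\|$ over all problems (4) with $p=(\gamma A^*A)^\mu v$ and $\|v\|\le1$. Then*

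$$n^{-\mu/2-o(1)}\le\mathcal E_n(\mu)\le4n^{-\mu/2}\qquad(n\to\infty).$$

*Proof.* Lemma 2 and the moment inequality for positive operators give

$$G_n\le2\|\gamma A^*A(h_n-p)\|^\mu\,G_n^{(1-\mu)/2}.$$

Hence $G_n-G_{n+1}\ge(G_n/4)^{1+1/\mu}$. So $G_n^{-1/\mu}$ increases by at least $4^{-1-1/\mu}$ at each step, unless the solution is reached. Since $G_1\le1$, we obtain $G_n\le16n^{-\mu}$, which proves the upper bound.

For the lower bound, fix $\vartheta<1$. For large $n$, apply Theorem 3 with $\varepsilon=1/16$ and $\sigma=n^{-1/(2\vartheta)}$. The iterates are homogeneous in $f$, so we may rescale to $\|p\|=\sigma^\mu$. Then $\|(\gamma A^*A)^{-\mu}p\|\le1$ and $\|h_n-p\|\ge n^{-\mu/(2\vartheta)}/16$. □

**Remark 6.** Taking $\sigma=t/(1+\eta)$ in Theorem 3 gives matrices with condition number at most $1+\eta$ that need more than $\varepsilon^{-\vartheta}$ steps for all small $\varepsilon$. On the same problems, the CQ algorithm with the same step size contracts the error by the fixed factor $1-\sigma$ at every step.

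**Remark 7.** Problem (4) is the split common fixed-point problem of [4] with $U=I$ and $T=P_{\{f\}}$. Our lower bounds therefore limit any quantitative version of either theorem in [4], for every choice of $\{\alpha_n\}$. They are worst-case bounds in exact arithmetic: the dimension and the right-hand side depend on the accuracy. We do not prove that one fixed problem is this slow at all accuracies, or that $\vartheta=1$ can be attained.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, no. 2, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, no. 2, pp. 441–453, 2002.

[3] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, no. 1, pp. 276–286, 2008.

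[4] H.-C. Wu and C.-Z. Cheng, "Shrinking projection methods for split common fixed-point problems in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2014, Article ID 817367, 4 pages, 2014.

[5] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[6] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[7] C. H. J. Pang, "First order constrained optimization algorithms with feasibility updates," arXiv:1506.08247, 2015.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[9] G. E. Andrews, *The Theory of Partitions*, Addison-Wesley, Reading, 1976.

[10] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*, pp. 159–175, Academic Press, New York, 1972.

[11] K. Palmer, *Shadowing in Dynamical Systems: Theory and Applications*, Kluwer, Dordrecht, 2000.
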